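# Stabilizing the Online Linearized LASSO by Tuning Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** The online linearized LASSO takes its curvature from an initial batch of $t_0$ observations and only gradients from the data stream. Its existing guarantee needs $t_0\gtrsim s^2\log p$, where $s$ is the sparsity and $p$ the dimension. We ask whether the regularization parameter can substitute for missing curvature, and show that it can. For irrepresentable designs and almost every signal, $t_0\ge s$ is necessary and sufficient for some tuning rule to make the unmodified algorithm converge. A data-driven feedback rule attains the error $\widetilde{\mathcal O}(\sqrt{s/t})$ at round $t$, even if the batch comes from an unrelated distribution. This rule eventually differs from the usual schedule by only $\widetilde{\mathcal O}(1/t)$. Yet the usual schedule, and every other vanishing schedule of bounded variation, blows up almost surely when the batch has less than half the true curvature in some direction on the support. For Gaussian batches this failure sets in at $t_0\approx(6+4\sqrt2)s$. Below that point, no tuning rule achieves sustained, accurate sign recovery within subexponentially many rounds.

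## 1 Introduction

Sparse regression is usually carried out by minimizing a squared loss plus an $\ell_1$ penalty. When observations arrive one at a time, both the estimator and the penalty level must be revised in every round. Yang, Yan, Zhu and Sun (2022) proposed the online linearized LASSO (OLin-LASSO) for this task. It keeps the squared loss of an initial batch and linearizes all later losses at the previous estimate. With equal weights, round $t$ computes
$$
\hat\beta_t=\operatorname*{argmin}_{\beta\in\mathbb R^p}\Big\{\tfrac12\|\beta-\hat\beta_{t-1}\|_H^2+\langle\hat\Sigma_t\hat\beta_{t-1}-b_t,\beta\rangle+\lambda_t\|\beta\|_1\Big\}.\tag{1}
$$
Here $H=X_0^\top X_0/t_0$ is the Gram matrix of the batch, $\hat\Sigma_t=t^{-1}\sum_{i\le t}x_ix_i^\top$, and $b_t=t^{-1}\sum_{i\le t}x_iy_i$. Yang et al. obtain the rate $\widetilde{\mathcal O}(\sqrt{s/t})$ when $t_0\gtrsim s^2\log p$.

The matrix $H$ is never updated. If it is too flat, every round overshoots, however long the stream becomes. The only quantity left to choose is the scalar $\lambda_t$. This suggests a question: *can the choice of $\lambda_t$ repair a batch that is too small?* The question needs no new kind of tuning, since the theoretical choice of Yang et al. already depends on $\hat\beta_{t-1}$. Their experiments use the schedule $\lambda_t=\sqrt{\log(p)/t}$ instead. We find that these two kinds of tuning have different limits.

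**Contributions.** We prove three results.

(i) A feedback rule keeps (1) within $\widetilde{\mathcal O}(1/t)$ of the offline LASSO as soon as $t_0$ reaches the largest support size on the population LASSO path, assumed to be in general position. This size is at most $s$ times the condition number. For irrepresentable designs it equals $s$, which cannot be improved.

(ii) Schedules fixed in advance obey a curvature threshold. Below it, for every covariance matrix and every vanishing schedule of bounded variation, almost surely the iterates are unbounded or some round has no minimizer. For irrepresentable designs we compute the best possible success probability exactly.

(iii) Below the threshold, the burn-in needed for accurate sign recovery is exponential in $s$ for every rule, including rules that know the true parameter.

### 1.1 Related Work

**Statistical perspective:** The loss in (1) is a streaming version of the surrogate losses of Shamir et al. (2014), Wang et al. (2017) and Jordan et al. (2019). The sparse guarantee of Wang et al. also needs order $s^2\log p$ curvature samples. Other methods avoid instability by changing the update. Fan et al. (2023) add a proximal term, Gao et al. (2026) accumulate Hessians, and Yang and Sun (2026) use hard thresholding with a small step, including a version with no initial batch. Thus the estimation problem itself does not require a batch. We keep (1) unchanged and study what its penalty level can do.

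**Optimization perspective:** Pilanci and Wainwright (2016) use Hessian sketches of size $s\log(ep/s)$ for sparse least squares. Without a penalty, a fixed sketch gives a linear iteration governed by the Marchenko–Pastur edges (see Lacotte and Pilanci, 2020). Our constant $6+4\sqrt2$ comes from that familiar calculation. What is new in (ii) is that the penalty and the changing support never contain the instability. The proof adapts the two-step energy of Goles and Olivos (1980) and Marcus and Westervelt (1989), and its last step is in the spirit of Pemantle (1990). We also use gradual decrease of the penalty (Xiao and Zhang, 2013) and primal–dual witnesses (Wainwright, 2009).

**Control perspective:** Penalty levels have been adjusted by feedback for screening (Wang et al., 2016), bias reduction (Cerone et al., 2025) and sparsity targeting (Aloradi et al., 2026). We know of no earlier use of the penalty to stabilize a divergent iteration. Our tools are pole placement (Ackermann, 1972) and stable inversion (Devasia et al., 1996). Exponential costs of controlling many modes with few inputs appear in Pasqualetti et al. (2014).

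## 2 From Schedules to Feedback

**Notation.** We write $\|v\|_H^2=v^\top Hv$, $\iota_j$ for the $j$th coordinate vector, and $\Lambda_{\min}$ for the smallest eigenvalue. The space $\mathbb R^A$ is identified with the vectors supported in $A$. Unmarked norms are Euclidean or spectral.

The stream follows $y_t=x_t^\top\beta^*+\epsilon_t$, where $\beta^*$ has support $S$ of size $1\le s<p$. Put $\xi_t=b_t-\hat\Sigma_t\beta^*$. The starting point $\hat\beta_0$ is any function of the initial batch.

A *tuning rule* chooses $\lambda_t>0$ from the batch and the first $t$ observations. A *schedule* is a rule that ignores the stream. In our negative results, both may also use the model parameters. A run is *well posed* if (1) has a unique minimizer in every round.

The negative gradient of the smooth part of (1), with previous iterate $\beta'$, is
$$G_t(\beta,\beta')=b_t-\hat\Sigma_t\beta'-H(\beta-\beta').$$
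Let $\beta$ have sign vector $z$ and support $A$. It is the unique minimizer if
$$H_{AA}\succ0,\qquad G_t(\beta,\hat\beta_{t-1})_A=\lambda_tz_A,\qquad \|G_t(\beta,\hat\beta_{t-1})_{A^c}\|_\infty<\lambda_t.\tag{2}$$
In particular, $\lambda_t=1+\|G_t(0,\hat\beta_{t-1})\|_\infty$ gives $\hat\beta_t=0$. We call this choice a *reset*.

Conversely, a unique minimizer has $H_{AA}\succ0$, since otherwise the objective is locally constant along a null vector. Hence $|A|\le t_0$, and **no well-posed run converges to $\beta^*$ when $t_0<s$.**

Let $\beta^L_t(\lambda)$ be the offline LASSO on the first $t$ stream observations, which minimizes $\frac12\beta^\top\hat\Sigma_t\beta-b_t^\top\beta+\lambda\|\beta\|_1$. Its candidate with sign vector $z$ is
$$\beta_t(z,\lambda)=\hat\Sigma_{t,AA}^{-1}(b_{t,A}-\lambda z_A)\in\mathbb R^A.$$
An index is *tight* if its gradient has absolute value $\lambda$. A *knot* of a LASSO path is a level at which some tight index has a zero coefficient.

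### 2.1 Two Control Devices

Both devices use the data available at a fixed round $\tau$.

**Between knots.** While the signs stay equal to $z$, the iteration with these data is linear. Its state matrix is $M=I-H_{AA}^{-1}\hat\Sigma_{\tau,AA}$, and the penalty enters as $-\lambda_tw$, where $w=H_{AA}^{-1}z_A$. With $k=|A|$, define
$$f(z)^\top=\text{last row of }\ [w,Mw,\dots,M^{k-1}w]^{-1}M^k,\tag{3}$$
and set $f(0)=0$. Ackermann's formula states that $(M-wf(z)^\top)^k=0$ whenever the inverse exists. One scalar can therefore cancel errors in all $k$ directions.

**Across a knot.** Near a knot, an arbitrarily small error can change the support and invalidate (3). We therefore jump over the knot. Let $B$ be its tight set, $z_B$ the signs of the negative gradient on $B$, and $j$ the index that enters or leaves. A jump from level $\lambda$ to level $\lambda'$ produces the residual
$$r=(H-\hat\Sigma_\tau)_{BB}\,[\beta_\tau^L(\lambda')-\beta_\tau^L(\lambda)]_B.$$
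We absorb it by corrections $u_k\in\mathbb R^B$ to the iterate and $\mu_k\in\mathbb R$ to the penalty, satisfying
$$H_{BB}(u_k-u_{k-1})+\hat\Sigma_{\tau,BB}u_{k-1}+\mu_kz_B=-r\,\mathbf 1\{k=0\},\qquad u_{k,j}=0,\qquad k\in\mathbb Z.\tag{4}$$
These corrections disturb neither coefficient $j$ nor its optimality inequality. To solve (4), let
$$Q(q)=\begin{pmatrix}(1-q)H_{BB}+q\hat\Sigma_{\tau,BB}&z_B\\ \iota_j^\top&0\end{pmatrix}.$$
If $Q$ is invertible on the unit circle, expand $Q(q)^{-1}=\sum_{k\in\mathbb Z}Q_kq^k$ there and take $(u_k,\mu_k)=-Q_k(r,0)$. This real sequence decays geometrically in both directions. In general, the correction starts before the jump.

### 2.2 Algorithm

Fix $a>0$ and $\delta\in(0,1)$. The nominal schedule is
$$\lambda_t^\circ=a\sqrt{\omega_t/t},\qquad \omega_t=\log(ept/\delta).$$

**Algorithm 1 (feedback tuning).** Reset in round 1. For each epoch $\tau<t\le2\tau$, with $\tau=1,2,4,\dots$, put $\gamma=\tau^{-1/4}$ and compute the path $\beta_\tau^L(\lambda)$ for $\lambda\ge\lambda_\tau^\circ$.

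1. *Start.* Call the epoch *locked* if $\hat\beta_\tau$ has the signs of $\beta_\tau^L(\lambda_\tau^\circ)$ and is within $\gamma\lambda_\tau^\circ$ of it. In that case put $\tau'=\tau$ and $\bar\lambda_{\tau'}=\lambda_\tau^\circ$. Otherwise reset in round $\tau'=\tau+1$ and put $\bar\lambda_{\tau'}=2\|b_\tau\|_\infty$.
2. *Levels.* For $t>\tau'$, let $\bar\lambda_t=\max\{\lambda_t^\circ,(1-\gamma^2)\bar\lambda_{t-1}\}$. If this lies in $(\lambda_*,\lambda_*+\gamma)$ for a computed knot $\lambda_*$, replace it by $\lambda_*-\gamma$ and call $t$ a *jump*. All these levels are known at round $\tau$.
3. *Reference.* For $t\ge\tau'$, let $z_t=\operatorname{sign}\beta_\tau^L(\max\{\bar\lambda_t,\lambda_\tau^\circ\})$ and $\bar\beta_t=\beta_t(z_t,\bar\lambda_t)$. In the *window* $|t-t_*|\le1/\gamma$ of a jump $t_*$, set $(\tilde\beta_t,\tilde\lambda_t)=(\bar\beta_t+u_{t-t_*},\bar\lambda_t+\mu_{t-t_*})$. Elsewhere set $(\tilde\beta_t,\tilde\lambda_t)=(\bar\beta_t,\bar\lambda_t)$.
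4. *Feedback.* For $t>\tau'$, solve (1) with
$$\lambda_t=\tilde\lambda_t+f(z_t)^\top(\hat\beta_{t-1}-\tilde\beta_{t-1}).$$
5. *Safeguard.* If this value is undefined, ambiguous or nonpositive, or does not give a unique minimizer, reset instead.

The run is always well posed. Apart from the data, the rule's only inputs are $a$ and $\delta$. It consults an offline path once per epoch, so its purpose is to establish what tuning can achieve, not to save computation.

## 3 Theory

**Assumption 3.1.** The variables $x_t\sim N(0,\Sigma)$ and $\epsilon_t\sim N(0,\sigma^2)$, $t\ge1$, are all independent, with $\Sigma\succ0$, $\Sigma_{jj}\le1$ and $\sigma>0$. The initial batch is independent of the stream, and $X_0\in\mathbb R^{t_0\times p}$ has a Lebesgue density.

We call the batch *matched* if the rows of $X_0$ are independent $N(0,\Sigma)$ vectors. This is assumed only where stated.

Let $\beta(\lambda)$ minimize $\frac12\|\beta-\beta^*\|_\Sigma^2+\lambda\|\beta\|_1$. Put $g(\lambda)=\Sigma(\beta^*-\beta(\lambda))$ and $T(\lambda)=\{j:|g_j(\lambda)|=\lambda\}$. Our main positive result uses the "one at a time" condition of Efron et al. (2004).

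**Assumption 3.2.** The path $\beta(\lambda)$, $\lambda>0$, has finitely many knots. At each, exactly one tight index has a zero coefficient.

Write $\bar s=\max_\lambda|T(\lambda)|$ and $U=\bigcup_\lambda T(\lambda)$, and let $\kappa$ be the condition number of $\Sigma$. The irrepresentable condition (Zhao and Yu, 2006) is
$$\max_{j\notin S}\|\Sigma_{SS}^{-1}\Sigma_{Sj}\|_1\le1-\eta\quad\text{for some }\eta\in(0,1).\tag{IR}$$
It holds for the independent and Toeplitz designs in the experiments of Yang et al.

**Lemma 3.3.** Under Assumption 3.2, $s\le\bar s\le\kappa s$, and there is $\eta\in(0,1)$ with $|g_j(\lambda)|\le(1-\eta)\lambda$ for all $j\notin U$ and $\lambda>0$. Under (IR), Assumption 3.2 holds for almost every $\beta_S^*$, with $U=S$, $\bar s=s$ and the same $\eta$.

The next lemma shows that both control devices are available.

**Lemma 3.4.** Suppose Assumption 3.2 holds and $t_0\ge\bar s$. Replace $\hat\Sigma_\tau$ by $\Sigma$ in Section 2.1. For almost every $X_0$, the matrix $H_{AA}$ and the bracketed matrix in (3) are invertible for each nonzero sign vector of the population path. Moreover, $Q$ is invertible on the unit circle at each knot.

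We can now state the main result. Proofs are in the appendix.

**Theorem 3.5 (feedback succeeds).** Suppose Assumptions 3.1 and 3.2 hold and $t_0\ge\bar s$. Let $a\ge a_0$, where $a_0$ depends only on $(\Sigma_{UU},\beta^*_S,\sigma,\eta)$. For almost every $X_0$ there is a constant $C$, depending only on these quantities, $a$ and $H_{UU}$, with the following property. Conditionally on the batch, with probability at least $1-\delta$, Algorithm 1 satisfies
$$\|\hat\beta_t-\beta^L_t(\lambda_t^\circ)\|+|\lambda_t-\lambda_t^\circ|\le \frac{C\omega_t}{t},\qquad \|\hat\beta_t-\beta^*\|\le\frac{2a}{\Lambda_{\min}(\Sigma_{UU})}\sqrt{\frac{\bar s\,\omega_t}{t}}$$
simultaneously for all $t\ge C\{\log(ep/\delta)+\max_jH_{jj}\}^2$.

Under (IR), $t_0\ge s$ suffices, $a_0$ can be taken to be an absolute constant times $\sigma/\eta$, and $\operatorname{sign}\hat\beta_t=\operatorname{sign}\beta^*$ in all these rounds.

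**Remark 3.6.** Together with Section 2, this shows that the minimal batch size under (IR) is exactly $s$, for almost every signal. The batch need not satisfy restricted strong convexity or resemble the stream. For a matched batch, $\max_jH_{jj}=\mathcal O_P(\log p)$, so the burn-in grows with the dimension only as $\log^2p$.

To see why the small correction $\lambda_t-\lambda_t^\circ$ matters, define the relative curvature
$$\theta=\min_{0\ne v\in\mathbb R^S}\frac{v^\top Hv}{v^\top\Sigma v}.$$

**Theorem 3.7 (the threshold for schedules).** Suppose Assumption 3.1 holds.

(a) Let $(\lambda_t)$ be a schedule with $\lambda_t\to0$ and $\sum_t|\lambda_{t+1}-\lambda_t|<\infty$. Almost surely on $\{\theta<1/2\}$, either some round of (1) has no minimizer or $\sup_t\|\hat\beta_t\|=\infty$.

(b) Suppose (IR) holds. Almost surely on $\{\theta>1/2\}$, for all sufficiently large $N$, the schedule $\lambda_t=\max\{\lambda_t^\circ,N/t\}$ gives a well-posed run converging to $\beta^*$.

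**Corollary 3.8.** Under Assumption 3.1 and (IR), with a matched batch,
$$\sup\ \mathbb P(\text{the run is well posed and }\hat\beta_t\to\beta^*)=\mathbb P\{\Lambda_{\min}(Z^\top Z)>t_0/2\}.$$
The supremum is over schedules of bounded variation, and $Z$ is a $t_0\times s$ standard Gaussian matrix. If $s\to\infty$ and $t_0/s\to\alpha$, this probability tends to $0$ for $\alpha<6+4\sqrt2$ and to $1$ for $\alpha>6+4\sqrt2$.

*Proof.* Convergence forces $\lambda_t\to0$, by the optimality equations on $S$. Also, $\theta$ has the law of $\Lambda_{\min}(Z^\top Z)/t_0$, which has no atom at $1/2$. Theorem 3.7 now gives the formula. For $\alpha>1$, $\theta$ converges in probability to $(1-\alpha^{-1/2})^2$ (Silverstein, 1985), and this equals $1/2$ at $\alpha=6+4\sqrt2$. The case $\alpha\le1$ follows because adding columns to $Z$ decreases $\Lambda_{\min}$. ∎

Feedback therefore succeeds throughout a range of batch sizes in which these schedules fail. Our last result shows that it must be slow there.

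**Theorem 3.9 (the cost of feedback).** For each $\alpha<6+4\sqrt2$ there is $c>0$ with the following property. Suppose Assumption 3.1 holds, the batch is matched, and $s\le t_0\le\alpha s$. Put $\tau=\lceil e^{cs}\rceil$. Then, as $s\to\infty$,
$$\mathbb P\big(\operatorname{sign}\hat\beta_t=\operatorname{sign}\beta^*\text{ and }\|\hat\beta_t-\beta^*\|_\Sigma\le\sigma/s\ \text{ for all }\tau\le t\le\tau+s\big)\to0,$$
uniformly over $p,\Sigma,\beta^*,\sigma$ and all tuning rules.

**Remark 3.10.** In this range the constant in Theorem 3.5 cannot be polynomial in $s$, for Algorithm 1 or any other rule. Theorem 3.5 improves the batch size of Yang et al., but not their burn-in.

## 4 Conclusion

In OLin-LASSO, the regularization parameter also acts as a control input. Under (IR), feedback on this one scalar reduces the initial batch to exactly $s$ observations for almost every signal. Schedules of bounded variation need about $(6+4\sqrt2)s$ matched observations. Between these sizes, sustained and accurate sign recovery is possible but takes exponentially long.

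Three questions remain open. We do not know the exact minimal batch without (IR). We have no upper bound on the burn-in as a function of $s$ to match Theorem 3.9. We also do not know whether that theorem holds without its sign requirement.

# Appendix

## S.1 Proof of Results

### S.1.1 Proof of Lemma 3.3

Let $e=\beta(\lambda)-\beta^*$. Optimality gives $\|e\|_\Sigma^2=-g(\lambda)^\top e\le\lambda\|e_S\|_1$, so $\|e\|_\Sigma^2\le s\lambda^2/\Lambda_{\min}(\Sigma)$. Hence $|T(\lambda)|\lambda^2\le\|\Sigma e\|^2\le\kappa s\lambda^2$.

The path is continuous, has constant signs between knots, and tends to $\beta^*$ as $\lambda\to0$. On the last segment its support $A$ therefore contains $S$, and $\beta(\lambda)=\beta^*-\lambda\Sigma_{AA}^{-1}z_A$. Thus $\bar s\ge s$, and $g(\lambda)/\lambda$ is constant near zero. This ratio vanishes at infinity, so compactness gives $\eta$.

Under (IR), the minimizer restricted to $\mathbb R^S$ has $|g_j|=|\Sigma_{jS}\Sigma_{SS}^{-1}g_S|\le(1-\eta)\lambda$ off $S$. It is therefore the full minimizer, and $U=S$.

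Put $\zeta=(\beta(\lambda)+g(\lambda))_S/\lambda$. Soft thresholding and clipping of $\zeta$ at level 1 recover $\beta(\lambda)_S/\lambda$ and $g(\lambda)_S/\lambda$. Hence $\Sigma_{SS}\beta_S^*/\lambda$ is a fixed piecewise affine function of $\zeta$. An index is tight with zero coefficient exactly when $|\zeta_j|=1$.

Two such indices at one level confine $\Sigma_{SS}\beta^*_S$ to finitely many cones of dimension at most $s-1$. Infinitely many knots force the ray through $\Sigma_{SS}\beta_S^*$ to meet one of finitely many affine hyperplanes twice, and so to lie in it. Both exceptional sets are null. ∎

### S.1.2 Proof of Lemma 3.4

Since $|A|\le t_0$, we have $H_{AA}\succ0$ almost everywhere, and every positive definite matrix occurs as $H_{AA}$. The determinant of the bracketed matrix in (3) is rational in $X_0$, so one nonzero value suffices. Choose a $\Sigma_{AA}$-orthonormal basis $(v_i)$ with all $v_i^\top z_A\ne0$. Take the form $H_{AA}$ diagonal in this basis, with distinct positive entries. The determinant is then a nonzero multiple of a Vandermonde determinant.

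Near a knot, the path has sign vector $z$, supported on $B$, or the vector $z^-$ obtained by setting $z_j$ to zero. Consider the population candidates for these two sign vectors. Let $y(\lambda)$ be $z_j\beta_j$ for the first, and let $d(\lambda)$ be $\lambda-z_jg_j$ for the second. Subtracting their equations gives
$$y(\lambda)=-(\Sigma_{BB}^{-1})_{jj}\,d(\lambda).\tag{S.1}$$
Both functions are affine and vanish at the knot. Their slopes are nonzero, since otherwise all nearby levels would be knots. Thus $(\Sigma_{BB}^{-1}z_B)_j\ne0$.

The polynomial $P(x)=\iota_j^\top\operatorname{adj}(\Sigma_{BB}+xH_{BB})z_B$ therefore has $P(0)\ne0$, and
$$\det Q(q)=-q^{|B|-1}P(1/q-1).$$
We must exclude roots of $P$ on the circle $|1+x|=1$. Multiplying $X_0$ by $c>0$ divides the roots by $c^2$, and each open ray from zero meets this circle at most once. Every ray of matrices $X_0$ thus contains only finitely many exceptions. The exceptional set is closed, and it is null by integration in polar coordinates. ∎

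### S.1.3 Proof of Theorem 3.5

Fix $X_0$ as in Lemma 3.4 and put $\Gamma=\max_jH_{jj}$. Gaussian tail bounds, Bernstein's inequality and a union bound give an absolute constant $C_0$ such that, with probability at least $1-\delta$,
$$\max\{\|\hat\Sigma_t-\Sigma\|_{\max},\ \|\xi_t\|_\infty/\sigma\}\le C_0\sqrt{\omega_t/t},\qquad \max\{\|x_t\|_\infty,\ |\epsilon_t|/\sigma\}\le C_0\sqrt{\omega_t}$$
for all $t\ge\omega_t$. We work on this event. Constants have the dependence stated in the theorem.

Consider an epoch with $\tau\ge C\{\log(ep/\delta)+\Gamma\}^2$, and put $\varepsilon=\sqrt{\omega_\tau/\tau}$. Taking $C$ large makes $\varepsilon/\gamma$ and $(1+\sqrt\Gamma)\gamma$ as small as required. Throughout the epoch, $\gamma^2\le\varepsilon$ and $\lambda_t^\circ\asymp a\varepsilon$.

**Step 1: the empirical paths.** For a sign vector $z$ with support $A$, the *slacks* of a triple $(\beta,g,\lambda)$ are $z_i\beta_i$ for $i\in A$ and $\lambda\pm g_i$ for $i\notin A$. On a segment of the population path they are affine in $\lambda$.

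Call a slack *critical* if it vanishes at a knot bounding the segment. It is then a positive multiple of the distance to that knot. Every other slack is at least $c\lambda$ on the segment. This follows from affinity for $i\in U$, and from Lemma 3.3 for $i\notin U$.

For $\tau\le t\le2\tau$, take $\beta=\beta_t(z,\lambda)$ and $g=b_t-\hat\Sigma_t\beta$. The coefficients of each slack differ from their population values by $O(\varepsilon)$, with a constant independent of $a$. For a large enough $a_0\ge8C_0\sigma$, the noncritical slacks therefore remain at least $c'\lambda$ whenever $\lambda\ge\lambda_t^\circ$ is within $O(\varepsilon)$ of the segment.

Under (IR), only the slacks with $i\notin S$ on the last segment constrain $a_0$, since the other noncritical slacks are bounded away from zero. For these,
$$|g_i|=|\xi_{t,i}+\hat\Sigma_{t,iS}\hat\Sigma_{t,SS}^{-1}(\lambda z_S-\xi_{t,S})|\le(1-\eta/2)\lambda+2\|\xi_t\|_\infty.$$
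Thus $a_0=8C_0\sigma/\eta$ suffices.

Identity (S.1) also holds for the empirical candidates. The two critical slacks at a knot therefore still vanish at a common level. It follows that the path $\beta_t^L$ on $[\lambda_t^\circ,\infty)$ is unique and has the population sign vectors, with each knot moved by $O(\varepsilon)$.

**Step 2: the uncorrected reference.** Outside jumps, $0\le\bar\lambda_{t-1}-\bar\lambda_t\le\gamma^2\bar\lambda_{t-1}$. In an unlocked epoch, each knot is crossed by one jump of size $O(\gamma)$. The jumps are at least $c\gamma^{-2}$ rounds from each other and from $\tau'$, so their windows are disjoint and exclude $\tau'$. After $O(\gamma^{-2}\log\tau)<\tau/2$ rounds, all windows have ended and $\bar\lambda_t=\lambda_t^\circ$ from then on. In a locked epoch this equality holds throughout.

Each $\bar\lambda_t$ is at least $\gamma$ from every computed knot. By Step 1, $\bar\beta_t=\beta_t^L(\bar\lambda_t)$. With $\bar g_t=b_t-\hat\Sigma_t\bar\beta_t$, the critical slacks of $(\bar\beta_t,\bar g_t,\bar\lambda_t)$ are at least $c\gamma$, and the others are at least $c\bar\lambda_t$.

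One observation changes $\hat\Sigma_{t,UU}$ and $b_{t,U}$ by $O(\varepsilon^2)$. Hence
$$\|\bar\beta_t-\bar\beta_{t-1}\|=\begin{cases}O(\gamma)&\text{at jumps},\\ O(\varepsilon\bar\lambda_t)&\text{otherwise}.\end{cases}\tag{S.2}$$

**Step 3: the corrections.** By Lemma 3.4 and continuity, the gains $f(z_t)$ are bounded, and each $Q^{-1}$ is bounded on a fixed annulus around the unit circle. Since $\|r\|=O(\gamma)$, Cauchy's estimates give $\|u_k\|+|\mu_k|\le C\gamma e^{-c|k|}$. In a window, $\bar\lambda_t\ge c$. With $k=t-t_*$,
$$G_t(\tilde\beta_t,\tilde\beta_{t-1})=\bar g_t-(H-\hat\Sigma_t)(\bar\beta_t-\bar\beta_{t-1})-H(u_k-u_{k-1})-\hat\Sigma_tu_{k-1}.$$
Truncation at either end of the window contributes only $O(e^{-c/\gamma})=O(\varepsilon)$ on $U$. Equations (4) and (S.2) therefore give
$$G_t(\tilde\beta_t,\tilde\beta_{t-1})_B=\bar g_{t,B}+\mu_kz_B+O(\varepsilon).$$
Since $u_{k,j}=0$ and $\tilde\lambda_t=\bar\lambda_t+\mu_k$, the critical slack of this knot changes by only $O(\varepsilon)$.

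Let $A_t$ be the support of $z_t$. Using (S.2) outside the windows, we obtain in every round
$$G_t(\tilde\beta_t,\tilde\beta_{t-1})_{A_t}=\tilde\lambda_tz_{t,A_t}+O(\varepsilon\bar\lambda_t).\tag{S.3}$$

**Step 4: the closed loop.** Starting from $\beta'_{\tau'}=\hat\beta_{\tau'}$, define $\beta'_t\in\mathbb R^{A_t}$ and $\lambda'_t$ by
$$G_t(\beta'_t,\beta'_{t-1})_{A_t}=\lambda'_tz_{t,A_t},\qquad \lambda'_t=\tilde\lambda_t+f(z_t)^\top\Delta_{t-1},\qquad\Delta_t=\beta'_t-\tilde\beta_t.$$
Subtracting (S.3) gives $\Delta_t=F_t\Delta_{t-1}+O(\varepsilon\bar\lambda_t)$, with bounded linear maps $F_t:\mathbb R^{A_{t-1}}\to\mathbb R^{A_t}$. Outside jumps, $F_t$ is within $O(\varepsilon)$ of the nilpotent matrix $M-wf(z_t)^\top$.

Any $2\bar s+1$ consecutive rounds contain $\bar s$ consecutive rounds without a jump. The product of the corresponding $F_t$ is therefore $O(\varepsilon)$. It follows that any product of $n$ consecutive maps has norm at most $C4^{-n}$. Since $\bar\lambda_{t-1}\le2\bar\lambda_t$,
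$$\|\Delta_t\|\le C\varepsilon\bar\lambda_t+C4^{-(t-\tau')}\|\Delta_{\tau'}\|.\tag{S.4}$$
The initial error is zero in an unlocked epoch and at most $\gamma\lambda_\tau^\circ$ in a locked one. In either case $\|\Delta_t\|$ is both $O(\varepsilon)$ and $O(\gamma\bar\lambda_t)$.

Now compare the slacks of $(\beta_t',G_t(\beta_t',\beta_{t-1}'),\lambda_t')$ with those in Step 2. We have
$$\|\beta'_t-\bar\beta_t\|+\|\beta'_{t-1}-\bar\beta_t\|+|\lambda'_t-\bar\lambda_t|=O(\gamma\bar\lambda_t).$$
These vectors are supported in $U$, and $|H_{il}|\le\sqrt{\Gamma H_{ll}}$. Every slack thus changes by $O((1+\sqrt\Gamma)\gamma\bar\lambda_t)$. This preserves the noncritical slacks. Inside a window, it also preserves the critical slack of any other knot, which is at least $c$ there.

The remaining critical slacks are at least $c\gamma$. They change by $O(\varepsilon)$, by Step 3, (S.2) and (S.4). So all slacks are positive, and $\lambda_t'>0$. By (2) and induction, $\hat\beta_t=\beta_t'$ and the safeguard is never used in this epoch.

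**Step 5: conclusion.** By (S.4), $\|\Delta_{2\tau}\|=O(\varepsilon^2)$, which is below $(2\tau)^{-1/4}\lambda_{2\tau}^\circ$. Hence every later epoch is locked and starts with error $O(\varepsilon^2)$, with a constant that does not depend on the epoch. In those epochs, (S.4) proves the first bound of the theorem.

On the last segment, $\beta_t^L(\lambda_t^\circ)-\beta^*=\hat\Sigma_{t,AA}^{-1}(\xi_{t,A}-\lambda_t^\circ z_A)$, where $|A|\le\bar s$ and $\|\xi_t\|_\infty\le\lambda_t^\circ/8$. Together with the first bound, this proves the second. Under (IR), the last sign vector is $\operatorname{sign}\beta^*$. ∎

### S.1.4 Proof of Theorem 3.7

A bounded run might try to survive by oscillating between two supports. We first show that such oscillations are generically nondegenerate.

Near zero, $\|\beta^*+u\|_1-\|\beta^*\|_1$ equals
$$h(u)=\operatorname{sign}(\beta^*)^\top u+\|u_{S^c}\|_1.$$
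For $g\in\lambda\partial h(u)$, define the *margin* $m(u,g,\lambda)=\min_{j\notin S}(|u_j|+\lambda-|g_j|)$.

**Lemma S.1.** For almost every $X_0$, the matrix $2H-\Sigma$ is invertible, and there are finitely many linear forms $l_i(\xi,\lambda)$, each nonconstant in $\xi$, such that
$$\min_i|l_i(\xi,\lambda)|\le m(u,g,\lambda)+\|H(u-v)+\Sigma v-\xi+g\|_1+\|H(v-u)+\Sigma u-\xi+g'\|_1$$
whenever $\lambda\ge0$, $g\in\lambda\partial h(u)$ and $g'\in\lambda\partial h(v)$.

*Proof.* The polynomial $\det(2H-\Sigma)$ is nonzero at $X_0=0$, which gives the first claim.

Call the right side $R$. The vectors $u,g,v,g'$ are piecewise linear functions of $\zeta=u+g$, $\zeta'=v+g'$ and $\lambda$. The margin vanishes exactly when $|\zeta_j|=\lambda$ for some $j\notin S$. With $d=u-v$, the equation $R=0$ also implies
$$2\xi=\Sigma(u+v)+g+g',\qquad 2Hd=\Sigma d-g+g'.\tag{S.5}$$
We claim that, for almost every $X_0$ and for $\lambda\in\{0,1\}$, only a null set of $\xi$ admits $R=0$.

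If $d=0$, then $\zeta=\zeta'$, and $\xi$ lies in a piecewise affine image of finitely many hyperplanes. This covers $\lambda=0$, where (S.5) forces $d=0$. For $\lambda=1$, two cases remain.

*Case $X_0d\ne0$.* The derivative of $X_0\mapsto X_0^\top X_0d$ in the direction $(X_0d)y^\top$ is $\|X_0d\|^2y+(d^\top y)X_0^\top X_0d$. This is an invertible function of $y\in\mathbb R^p$. The pairs $(\zeta,\zeta')$ with zero margin lie in finitely many affine pieces of dimension $2p-1$, on which $u,g,v,g'$ are affine. On each piece, the second equation of (S.5) confines $(X_0,\zeta,\zeta')$ to a manifold of dimension $t_0p+p-1$. Its image in the space of $(X_0,\xi)$ is null.

*Case $X_0d=0$ and $d\ne0$.* Put $A=S\cup\operatorname{supp}u$ and $A'=S\cup\operatorname{supp}v$. Then
$$\Sigma_{AA'}v_{A'}=\xi_A-g_A,\qquad\Sigma_{A'A}u_A=\xi_{A'}-g'_{A'},$$
where $g_A$ and $g'_{A'}$ are sign vectors. For $\xi$ outside finitely many hyperplanes, solvability forces $\Sigma_{AA'}$ to have full row and column rank. There are then finitely many candidates for $d$, none depending on $X_0$. Almost every $X_0$ annihilates none of the nonzero candidates.

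Fubini's theorem proves the claim.

Now divide the space of $(\zeta,\zeta',\xi,\lambda)$, $\lambda\ge0$, into finitely many polyhedral cones on which $R$ is linear. In one such cone, project $\{R=0\}$ onto $(\xi,\lambda)$. The image is a convex cone. By the claim, its span is neither $\mathbb R^{p+1}$ nor $\mathbb R^p\times\{0\}$. Some form $l$ that is nonconstant in $\xi$ therefore vanishes on it. After rescaling $l$, we have $|l|\le R$ on the finitely many generators of the original cone, and hence on the whole cone. ∎

We also need an anticoncentration bound. Let $\psi$ be determined by the batch and the first $\tau$ observations. Suppose $Y=Y'+\epsilon_{\tau+1}\psi^\top x_{\tau+1}$, where $Y'$ is a function of the random variables other than $\epsilon_{\tau+1}$. Then
$$\mathbb P(|Y|\le r\sigma\|\psi\|_\Sigma,\ \psi\ne0)\le2\sqrt r\qquad(r>0).\tag{S.6}$$
Indeed, $|\psi^\top x_{\tau+1}|<\sqrt r\|\psi\|_\Sigma$ has probability at most $\sqrt r$. On the complement, integrating over $\epsilon_{\tau+1}$ gives at most $\sqrt r$.

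**Proof of (a).** Condition on a batch that satisfies Lemma S.1 and has $\theta<1/2$. Constants may depend on all fixed quantities. Write $e_t=\hat\beta_t-\beta^*$, and set $e_t=0$ once a round has no minimizer.

Minimizers are almost surely unique when they exist. If there were two, their midpoint would have a support $A$ with $H_{AA}$ singular. Pairing its optimality equation with a fixed null vector would confine $G_t(0,\hat\beta_{t-1})$ to finitely many hyperplanes. But this vector has a density given the past, because its new term is $x_t(\epsilon_t-x_t^\top e_{t-1})/t$.

It remains to show that the event $\mathcal B$, that the run is well posed and bounded, is null.

**Step 1: a bounded run converges.** Define the symmetric function
$$E_t(u,v)=\tfrac12\|u-v\|_H^2+u^\top\hat\Sigma_tv-\xi_t^\top(u+v)+\lambda_t(\|\beta^*+u\|_1+\|\beta^*+v\|_1).$$
Since $e_t$ minimizes $E_t(\cdot,e_{t-1})$, we have $D_t:=E_t(e_{t-2},e_{t-1})-E_t(e_t,e_{t-1})\ge0$. By symmetry,
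$$D_t=E_{t-1}(e_{t-1},e_{t-2})-E_t(e_t,e_{t-1})+(E_t-E_{t-1})(e_{t-1},e_{t-2}).$$
The first two terms telescope. For the last term, use
$$\hat\Sigma_t-\hat\Sigma_{t-1}=\frac{x_tx_t^\top-\Sigma}{t}+\frac{\Sigma-\hat\Sigma_{t-1}}{t},\qquad \xi_t-\xi_{t-1}=\frac{x_t\epsilon_t}{t}-\frac{\xi_{t-1}}{t}.$$
The first summands contribute a martingale, which is bounded in $L^2$ when stopped as the iterates leave any fixed ball. The second summands are absolutely summable by the law of the iterated logarithm. The increments of $\lambda_t$ are absolutely summable by assumption. Thus $\sum_tD_t<\infty$ almost surely on $\mathcal B$.

Now $e_{t-1}$ minimizes $E_{t+1}(\cdot,e_t)$ up to $D_{t+1}\to0$. Every limit point $(u,v)$ of $(e_t,e_{t-1})$ therefore satisfies
$$H(u-v)+\Sigma v=0=H(v-u)+\Sigma u.$$
Hence $v=-u$ and $(2H-\Sigma)u=0$. So $e_t\to0$ almost surely on $\mathcal B$.

If $\theta=0$, this contradicts well-posedness, because $H_{SS}$ is singular. Assume from now on that $\theta>0$, and fix $\rho_0\in(1,1/\theta-1)$.

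**Step 2: windows with little energy loss.** Suppose $\mathbb P(\mathcal B)>0$. Choose $K$ such that $\mathcal B'=\mathcal B\cap\{\sum_tD_t\le K\}$ has positive probability. The numbers
$$\nu_t=\mathbb E[D_t\mathbf 1_{\mathcal B'}]+|\lambda_t-\lambda_{t-1}|$$
are summable. Put $W=\lceil\log\tau/\log\rho_0\rceil$. There is a deterministic sequence $\tau\to\infty$ along which
$$\sum_{t=\tau}^{\tau+W+1}\nu_t=o(1/\tau).$$
Otherwise, dividing by $\log\tau$ and summing over $\tau$ would bound the divergent series $\sum_\tau1/(\tau\log\tau)$ by a multiple of $\sum_t\nu_t$.

Below, $o_P$ and $O_P$ refer to this sequence and are restricted to $\mathcal B'$. The expected norms of the increments of $\hat\Sigma_t$ and $\xi_t$ are $O(1/t)$. Uniformly over $\tau\le t\le\tau+W+1$, we therefore have
$$D_t=o_P(1/\tau),\qquad |\lambda_t-\lambda_\tau|+\|\xi_t-\xi_\tau\|+\|(\hat\Sigma_t-\Sigma)e_{t-1}\|=o_P(\tau^{-1/2}).\tag{S.7}$$

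**Step 3: the signs have period two.** Let $\tau\le t\le\tau+W$. Put $g_t=G_t(\hat\beta_t,\hat\beta_{t-1})$, which belongs to $\lambda_t\partial h(e_t)$ once $e_t$ is small. Let $m_t=m(e_t,g_t,\lambda_t)$.

Let $v$ minimize $E_{t+1}(\cdot,e_t)+\frac12\|\cdot-e_{t-1}\|^2$. Then $\|v-e_{t-1}\|^2\le2D_{t+1}$, and some $g'\in\lambda_{t+1}\partial h(v)$ satisfies
$$H(v-e_t)+\hat\Sigma_{t+1}e_t-\xi_{t+1}+g'=e_{t-1}-v.$$
Apply Lemma S.1 to $(e_t,g_t)$ and $(v,\lambda_tg'/\lambda_{t+1})$, with $(\xi,\lambda)=(\xi_\tau,\lambda_t)$. By (S.7),
$$\min_{\tau\le t\le\tau+W}m_t\ge\min_i|l_i(\xi_\tau,\lambda_\tau)|-o_P(\tau^{-1/2}).$$
Each $\sqrt\tau\,l_i(\xi_\tau,0)$ has a nondegenerate Gaussian limit, its distribution function converges uniformly, and $\lambda_\tau$ is deterministic. Hence $1/\min_tm_t=O_P(\sqrt\tau)$.

Let $A_t=\operatorname{supp}\hat\beta_t$. Expanding the quadratic part of $E_t$ gives
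$$D_t=\tfrac12\|e_t-e_{t-2}\|_H^2+\sum_{j\notin S}(\lambda_t|e_{t-2,j}|-g_{t,j}e_{t-2,j}),$$
and every summand is nonnegative. An index in $A_{t-2}\setminus A_t$ would give $D_t\ge m_tm_{t-2}$. If there is no such index, then $e_t-e_{t-2}\in\mathbb R^{A_t}$, where $H$ is positive definite. A difference in signs would then give $D_t\ge cm_t^2$.

Both possibilities contradict (S.7), outside an event of vanishing probability. Thus the signs on $[\tau,\tau+W]$ alternate between two vectors, possibly equal.

**Step 4: noise rules out period two.** There are finitely many such pairs. Fix one, with supports $A,A'\supseteq S$ on which $H$ is positive definite. Let $z^{(k)}$ be the prescribed sign vector at round $\tau+k$, with support $A$ for even $k$. Define
$$\rho=\max\{\varphi^\top(H-\hat\Sigma_\tau)\varphi':\ \varphi\in\mathbb R^A,\ \varphi'\in\mathbb R^{A'},\ \|\varphi\|_H=\|\varphi'\|_H=1\}.$$
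Taking $\varphi'=-\varphi\in\mathbb R^S$ shows that $\rho\ge\rho_0$ with probability tending to one. Also $\rho\le C$ with probability tending to one.

For a maximizing pair, set $\varphi_k=\varphi$ for even $k$ and $\varphi_k=\varphi'$ for odd $k$. The singular vector equations say that $\varphi_k^\top(H-\hat\Sigma_\tau)y=\rho\,\varphi_{k-1}^\top Hy$ for every $y$ supported on $\operatorname{supp}z^{(k-1)}$. With $P_k=\varphi_k^\top He_{\tau+k}$, the optimality equations become
$$P_k=\rho P_{k-1}+\varphi_k^\top(\xi_{\tau+k}-\lambda_{\tau+k}z^{(k)})-\varphi_k^\top(\hat\Sigma_{\tau+k}-\hat\Sigma_\tau)e_{\tau+k-1}.$$
Define on the whole probability space
$$Y=P_0+\sum_{k=1}^W\rho^{-k}\varphi_k^\top(\xi_{\tau+k}-\lambda_{\tau+k}z^{(k)}).$$
When $\mathcal B'$ and the prescribed signs occur,
$$Y=\rho^{-W}P_W+\sum_{k=1}^W\rho^{-k}\varphi_k^\top(\hat\Sigma_{\tau+k}-\hat\Sigma_\tau)e_{\tau+k-1}=o_P(1/\tau).$$
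Here we used $\rho^{-W}\le1/\tau$, $e_t\to0$, and $\mathbb E\|\hat\Sigma_{\tau+k}-\hat\Sigma_\tau\|=O(k/\tau)$.

On the other hand, $Y$ has the form required in (S.6), with $\psi=\sum_{k=1}^W\rho^{-k}\varphi_k/(\tau+k)$. The reverse triangle inequality gives
$$\|\psi\|_H\ge\sum_{k=1}^W\frac{(-1)^{k-1}\rho^{-k}}{\tau+k}\ge\frac c\tau,$$
so $\|\psi\|_\Sigma\ge c'/\tau$. By (S.6), the probability that $\mathcal B'$ and these signs occur tends to zero. Summing over the pairs gives $\mathbb P(\mathcal B')=0$, a contradiction.

**Proof of (b).** Almost surely $\|\hat\Sigma_t-\Sigma\|+\|\xi_t\|=o(\lambda_t^\circ)$, by the law of the iterated logarithm. Put $\tau=\lfloor N/(2\|\Sigma\beta^*\|_\infty)\rfloor$. For large $N$, condition (2) gives $\hat\beta_t=0=\beta(\lambda_t)$ for all $1\le t\le\tau$.

For $t>\tau$, first run (1) restricted to $\mathbb R^S$. This update is an affine map with linear part $I-H_{SS}^{-1}\hat\Sigma_{t,SS}$, followed by a proximal map that is nonexpansive in $\|\cdot\|_H$. Since $\theta>1/2$, the linear part has norm at most some $\rho<1$ for large $N$.

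By (IR), $\beta(\lambda_t)$ is a fixed point of the population version of this update. The path is Lipschitz, and $\lambda_{t-1}/\lambda_t=1+O(1/t)$. Therefore
$$\|\hat\beta_t-\beta(\lambda_t)\|_H\le\rho\,\|\hat\beta_{t-1}-\beta(\lambda_{t-1})\|_H+o(\lambda_t),$$
uniformly in $t>\tau$ as $N\to\infty$. The error starts at zero, so it is uniformly $o(\lambda_t)$.

Consequently $G_t(\hat\beta_t,\hat\beta_{t-1})=g(\lambda_t)+o(\lambda_t)$, whose entries off $S$ are strictly below $\lambda_t$ in absolute value. The restricted minimizers are thus the unique minimizers of (1), and they converge to $\beta^*$. ∎

### S.1.5 Proof of Theorem 3.9

Restrict all vectors and matrices to $S$, and change coordinates so that $\Sigma_{SS}=I$. On the event in the theorem, for $\tau<t\le\tau+s$,
$$He_t=(H-\hat\Sigma_t)e_{t-1}+\xi_t-\lambda_tz,\tag{S.8}$$
where $z$ is a fixed vector.

Choose $(1-\alpha^{-1/2})^2<\theta_0<\theta_1<1/2$. By the Marchenko–Pastur theorem, if $s/t_0\to y\in[1/\alpha,1]$, the spectral distribution of $H$ converges to a law with positive density on $((1-\sqrt y)^2,(1+\sqrt y)^2)$. By compactness in $y$, there is $c_1=c_1(\alpha)>0$ such that, with probability tending to one, $H$ has at least $n+1$ eigenvalues below $\theta_0$, where $n=\lfloor c_1s\rfloor$.

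Put $\rho=1/\theta_1-1>1$ and $c=\frac12c_1\log\rho$. Then $\tau\le\rho^n$ for large $s$, and $\|\hat\Sigma_\tau-I\|=o_P(1)$. With probability tending to one, $M=I-H^{-1}\hat\Sigma_\tau$ therefore has $n+1$ eigenvectors with eigenvalues at most $-\rho$. They can be chosen orthogonal for both $H$ and $\hat\Sigma_\tau$.

In their span, choose a unit vector $\varphi_1$ such that the vectors $\varphi_k=M^{1-k}\varphi_1$ satisfy
$$\varphi_k^\top z=0,\qquad k=1,\dots,n.$$
This is possible because there are only $n$ linear constraints. The choice depends only on the batch and the first $\tau$ observations. Moreover, $\|\varphi_k\|+\|H\varphi_k\|\le C\rho^{-k}$ for $k\ge1$, where $C$ depends only on $\alpha$.

Since $\varphi_k^\top(H-\hat\Sigma_\tau)=\varphi_{k-1}^\top H$, pairing (S.8) with $\varphi_k$ and summing eliminates every penalty level:
$$Y:=\varphi_0^\top He_\tau+\sum_{k=1}^n\varphi_k^\top\xi_{\tau+k}=\varphi_n^\top He_{\tau+n}+\sum_{k=1}^n\varphi_k^\top(\hat\Sigma_{\tau+k}-\hat\Sigma_\tau)e_{\tau+k-1}.$$
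Given the batch and the first $\tau$ observations, the expectation of $\|(\hat\Sigma_{\tau+k}-\hat\Sigma_\tau)\varphi_k\|$ is at most $Ck\sqrt s\,\rho^{-k}/\tau$. On the event in the theorem, $\|e_t\|\le\sigma/s$. Hence $|Y|=O_P(\sigma/(\tau\sqrt s))$ on that event.

The definition of $Y$ has the form required in (S.6), with $\psi=\sum_{k=1}^n\varphi_k/(\tau+k)$. For every eigenvalue $\mu\le-\rho$, the alternating series estimate gives
$$\sum_{k=1}^n\frac{\mu^{1-k}}{\tau+k}\ge\frac{1-1/\rho}{\tau+1}.$$
Thus $\|\psi\|\ge c'/\tau$, and (S.6) shows that the event has probability tending to zero. All constants depend only on $\alpha$, which proves the uniformity. ∎
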